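# Online Safety Filtering Nearly Matches Instantaneous Projection for Any Number of Fully Actuated Agents in Free Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a safety filter that keeps a multi-agent system almost as close to a learned motion as geometry permits. The agents are fully actuated equal balls in obstacle-free $\mathbb R^n$, $n\ge2$, and start at rest with a clearance margin. The learned trajectories are revealed online and need only have bounded speed. For any fixed relative margin $\delta$ and tolerance $\eta$, the filter produces collision-free trajectories of bounded acceleration. At each instant, their deviation is at most $1+\eta$ times the distance from the learned configuration to the configurations that are safe with margin $\delta$, plus a constant independent of time and of the number of agents. With a finite communication radius, the filter is always safe, and the bound holds as long as this distance stays below a threshold set by the radius. If the threshold is respected and a preview of fixed length is available, the filter also reproduces the learned motion exactly, after an initial transient, wherever that motion is uncrowded, locally safe with margin, and uses at most half the available acceleration. A tracking layer handles disturbances. In the plane, we show that no bound independent of the number of agents survives at zero margin.

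## I. Introduction

Learned policies can plan the motion of large robot and spacecraft teams in real time, but they may produce collisions. The CaRT architecture of Tsukamoto, Rivière, Choi, Rahmani, and Chung [1] addresses this with two layers. A safety filter turns the learned motion into a safe target trajectory, and a robust filter tracks that target under disturbance. The design rests on the expectation that a small learning error calls for only a small correction.

Minimizing the input correction at each instant does not secure this expectation. One evasive maneuver can force another, and the resulting jam can spread through the team and outlast its cause. Even if the learned trajectories stay close to a safe plan, the filter does not know that plan or on which side the agents should pass each other. This paper proves that, in free space and with any positive margin, a suitable filter prevents such errors from accumulating over agents or over time.

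#### Contributions

Let $r$ be the required separation, $v$ a bound on the learned speeds, and $a$ the available acceleration. Let $\varepsilon(t)$ be the smallest maximal displacement that would separate the learned positions $y^i(t)$ by $(1+\delta)r$. This benchmark allows agents to jump instantly and to use global information.

First, for agents that start at rest with this margin, we construct a causal filter whose outputs $q^i$ have separation at least $r$, acceleration at most $a$, and

$$\|q^i(t)-y^i(t)\|\le(1+\eta)\,\varepsilon(t)+C\,(r+v^2/a).$$

Here $C$ depends only on $n,\delta,\eta$ (Theorem 1). The theorem is local, in that crowding far from agent $i$ is discounted in its bound. With unlimited communication, the bound holds for every learned motion of speed at most $v$. If $\varepsilon\le\bar\varepsilon$, a communication radius of order $\bar\varepsilon+r+v^2/a$ suffices, and safety persists even when this condition fails.

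Second, when $\varepsilon\le\bar\varepsilon$ throughout and a preview of fixed length is available, the filter returns exactly to the learned motion wherever that motion is uncrowded, locally safe with margin, and has acceleration at most $a/2$ (Theorem 2). In particular, if the learned trajectories stop at goals that are safe with margin, all agents reach those goals with a delay independent of the team size.

We then add a tracking layer for disturbed Lagrangian systems (Theorem 3). For independent learned trajectories, the filter with unlimited communication has bounded mean deviation at every density below the sphere-packing density (Corollary 1). Lower bounds show that the leading coefficient is nearly optimal, that the term $v^2/a$ is needed, and that in the plane the margin is needed (Theorem 4).

The constants in the construction are very large. The results establish what a filter can guarantee, and we do not propose the construction for direct deployment.

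#### Related Work

Barrier-function filters [2], [3] and predictive filters [4] certify safety while minimizing a change of input. The recent multi-agent filter of [5] needs no communication, but leaves task completion and deadlock outside its guarantees. The bound in [6] compares a local filter with a centralized filter, not with the nominal motion. The filter of [1] also gives no bound on the distance to the learned trajectory: for an agent without neighbors, its constraint forces the kinetic energy to decay whatever the learned input.

Neighboring feasible trajectory estimates [7] bound a correction in terms of the constraint violation. They assume an inward-pointing condition, and their constants depend on the constraint set and the horizon.

The closest results that are uniform in the number $N$ of agents concern offline reconfiguration. Demaine et al. [8] obtain constant-factor optimal travel times for speed-limited robots on grids and for well-separated disks. They also prove a lower bound of order $N^{1/4}$ for densely packed disks. Higher-dimensional grids and denser disks are treated in [9], [10], and [11] computes plans numerically for very large fleets of double integrators. These works are given the start and goal in advance. We are not aware of an earlier online bound, uniform in $N$, in terms of the current distance to the safe set.

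We borrow the factorization of permutations from routing theory [12], [13], and the use of flows between tiles from [8], [9]. The fact that expansion gives short augmenting paths is well known; see, e.g., [14]. Our choice of scales is modeled on the Whitney decomposition.

#### Notation

The norm $\|\cdot\|$ is Euclidean. A configuration is *$\rho$-separated* if its points have mutual distances at least $\rho$. A trajectory has *acceleration at most $a$* if it is $C^1$ with $a$-Lipschitz derivative. Boxes are axis-parallel, and tilings use half-open cubes.

Let $\Pi(z)$ be the largest size of a $1$-separated subset of $[0,z]^n$. The limit $\rho_n=\lim_{z\to\infty}\Pi(z)/z^n\in(0,\infty)$ is the number density of a densest packing of balls of diameter one. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $n,\delta,\eta$.

## II. Problem Formulation

Consider $N$ fully actuated Lagrangian agents in $\mathbb R^n$, $n\ge2$:

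$$M^i(p^i)\,d\dot p^i+h^i(p^i,\dot p^i)\,dt=(u^i+d^i)\,dt+\Gamma^i\,d\mathscr W^i. \tag{1}$$

The inertia $M^i\succ0$ and the force $h^i$ are known, $d^i$ and $\Gamma^i$ describe disturbances, and $\mathscr W^i$ is a Wiener process. As in [1], we assume existence and uniqueness of solutions.

Safety means $\|p^i-p^j\|\ge r_s$ for $i\ne j$. We reserve a tracking tube of radius $\varrho>0$ and plan with separation $r=r_s+2\varrho$ and acceleration bound $a>0$. Fix $\delta,\eta\in(0,1]$.

### A. Learned Trajectories and Distributed Filters

Let $y^i:[0,\infty)\to\mathbb R^n$ be the learned trajectory of agent $i$, obtained for example by running a learned policy on the disturbance-free model. The following assumption is in force throughout.

**Assumption 1.** Each $y^i$ is $v$-Lipschitz. The configuration $y(0)$ is $(1+\delta)r$-separated, and the agents start there at rest.

The learned trajectories may later collide or gather at one point. The natural length and time scales are

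$$L=r+v^2/a,\qquad \tau=\sqrt{L/a}.$$

A filter maps $y$ to target trajectories $q^i$. Its output is *admissible* if it starts at rest at $y(0)$, has acceleration at most $a$, and is always $r$-separated. The filter is *causal* if $q(t)$ depends only on $y$ up to time $t$. It has *preview $P$* if it may use $y$ up to time $t+P$.

The agents have distinct identifiers, a common clock, and a common coordinate frame. A filter has *communication radius $R_c$* if an agent receives data only from agents whose target positions are currently within $R_c$ of its own. This model allows messages, whereas [1] uses only local observations.

### B. Distance to the Safe Set

For a set $A$ of agents, define

$$\varepsilon_A(t)=\min\Big\{\max_{j\in A}\|z^j-y^j(t)\|:\ (z^j)_{j\in A}\text{ is }(1+\delta)r\text{-separated}\Big\},$$

where maxima over the empty set are zero. Write $\varepsilon(t)$ for its value on the whole team. If the learned trajectories are within $\varepsilon_0$ of some expert plan with separation $(1+\delta)r$, then $\varepsilon(t)\le\varepsilon_0$.

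For a discount rate $\kappa>0$, the local version is

$$\varepsilon^i(t)=\max_A\Big\{\varepsilon_A(t)-\kappa\max_{j\in A}\|y^j(t)-y^i(t)\|\Big\}. \tag{2}$$

Thus $0\le\varepsilon^i\le\varepsilon$. A group contributes to $\varepsilon^i$ only if it lies within $\varepsilon_A/\kappa$ of $y^i$.

### C. Overview of the Filter

The construction has three parts.

1. Space is divided into cells of side proportional to $L$. The margin leaves spare room in each cell, enough to rearrange adjacent cells in a time proportional to $\tau$.
2. A *repair* solves a static assignment problem in a box and moves the agents near its center to their assigned places. The spare room keeps the resulting chains of displacements short.
3. Repairs run at all scales. The scale used at a point is comparable to $L$ plus a small fraction of the local distance to the safe set. Large repairs are slow, but they are used only where the permitted deviation is also large.

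## III. Near-Optimal Safety Filter

### A. Rearranging Dense Groups with Bounded Acceleration

In a grid of cubes, a *domino* is one cube or two cubes that share a face. We first recall two routing facts [12], [13].

**Lemma 1.**

(i) Every permutation of a finite product $X_1\times\dots\times X_h$ is a composition of permutations that each change only one coordinate, with each coordinate used at most twice.

(ii) Consider a box of cubes with at most $s$ cubes per side and equally many slots in each cube. Every permutation of the slots can be performed in $2ns+2$ rounds, each of which permutes slots within disjoint dominoes.

*Proof.* Given a permutation of $X\times Y$, form a bipartite multigraph on two copies of $Y$, with one edge from the initial to the final $Y$-coordinate of each element. It is $|X|$-regular, so by König's theorem it splits into perfect matchings indexed by $X$. First change the $X$-coordinate of each element to the index of its matching. Then correct its $Y$-coordinate, and finally its $X$-coordinate. Each step is a permutation. Induction on the middle step gives (i).

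For (ii), apply (i) to the $n$ cube indices and the slot index. Odd–even transposition sorting performs any permutation of a line of at most $s$ items in $s$ rounds, using a fixed sequence of adjacent pairs [13]. It can therefore run simultaneously for all parallel lines and slot indices. Changing the slot index takes one round. ∎

The point of the next lemma is that its acceleration bound does not grow as the agents become smaller and more numerous.

**Lemma 2.** For $\beta\in(0,1)$ there are $a_0,r_0>0$, depending only on $n$ and $\beta$, with the following property. Let $r\le r_0$, and let $\mathcal K$ be a closed box with sides at most $2$. Any two $r$-separated configurations of the same agents in $\mathcal K$ are joined by an $r$-separated rest-to-rest motion of duration $1$. This motion has acceleration at most $a_0$ and stays within $\beta$ of $\mathcal K$.

*Proof.* A *straight move* interpolates linearly between two configurations, with a common time profile. If its largest displacement is $D$, it takes time $2\sqrt D$ from rest to rest at unit acceleration. It suffices to bound the total time at unit acceleration independently of $r$, and then rescale time.

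*Step 1: rearrangement with free surroundings.* Let $r\le b\le1$, and let both configurations lie in a box $Q$ with sides at most $3b$. We join them in time $C_0$ while staying within $C_0b$ of $Q$, where $C_0=C_0(n)$.

Dilate each configuration about the center of $Q$ by the factor $4\sqrt n$. Then move each agent to a nearest point of $3r\mathbb Z^n$. In this second move each agent travels at most $3\sqrt n\,r/2$, so the separation stays at least $\sqrt n\,r$. Both configurations now lie in a grid with $2^h$ points per side, where $r2^h\le C(n)b$.

Extend the required relabeling to a permutation of this grid, and apply Lemma 1(i) to the $nh$ binary digits. A permutation that changes only digit $j$ of coordinate $k$ displaces each agent by $0$ or $\pm3r2^j$ along axis $k$. Choose another axis $k'$ and use three straight moves:

1. The agents with displacement $\pm3r2^j$ step aside by $\pm r$ along axis $k'$.
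2. They make their displacement along axis $k$.
3. They step back.

In the first and third moves, the agents are within $r$ of distinct grid points. In the second, each of the three classes moves rigidly, and different classes differ by at least $r$ in coordinate $k'$. Separation is therefore preserved. The total time of these moves is at most

$$2n\sum_{j=0}^{h-1}\big(4\sqrt r+2\sqrt{3r2^j}\big)\le C(n)\sqrt b.$$

Reversing the preparation of the second configuration completes Step 1.

*Step 2: making room.* Cover $\mathcal K$ by a box of cubes of side $b$, called *crates*, each of which meets $\mathcal K$. Index them by $\mathbf k\in\mathbb Z_{\ge0}^n$, starting from one corner. Translate crate $\mathbf k$ and its agents by $r\mathbf k$. This straight move decreases no coordinate distance between agents, and afterwards the closed crates are at least $r$ apart. For small $r$, it displaces each agent by at most $b$. Prepare both configurations in this way.

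Let $Q=\prod_k I_k$ be the bounding box of a domino of crates. In each coordinate $k$, move the agents above $I_k$ up by $(C_0+1)b$ and those below $I_k$ down by the same amount. Again no coordinate distance decreases. The agents in $Q$ stay fixed, and all others end at least $(C_0+1)b$ from $Q$. We can now rearrange the domino by Step 1 and undo the shift.

Use a largest $r$-separated subset of a closed crate as the slots of every crate. Move the agents into slots, one crate at a time. Then apply Lemma 1(ii), one domino at a time. Finally, move the agents to their prepared target positions, one crate at a time, and reverse the preparation.

The number of rearrangements depends only on $n$ and $b$, and all agents stay within $C(n)b$ of $\mathcal K$. Taking $b=\beta/C(n)$ proves the lemma. ∎

### B. Cells and Slots

Set $\lambda=\delta/12$. Take $a_0\ge\sqrt n$ from Lemma 2 with $\beta=\lambda/4$. We use $\Lambda L$ as the unit of length and $\sqrt{a_0\Lambda}\,\tau$ as the unit of time. The large constant $\Lambda=\Lambda(n,\delta,\eta)$ is chosen last. In these units,

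$$a=a_0,\qquad r\le L=1/\Lambda,\qquad v\le\sqrt{a_0/\Lambda}.$$

We may therefore assume that $r$ and $v$ are smaller than any given constants. In particular, $r\le\min(r_0,\lambda/4)$.

Tile space by unit cubes, called *cells*, and define

$$m=\Pi\Big(\frac1{(1+\delta)r}\Big),\qquad g=\lceil\delta m/3\rceil.$$

A $(1+\delta)r$-separated configuration has at most $m$ points in each cell. Since $(1-3\lambda)(1+\delta)\ge1+\delta/2$,

$$\lim_{r\to0}\frac{\Pi((1-3\lambda)/r)}m\ge(1+\delta/2)^n>1+\delta.$$

For small $r$, we can thus place $m+2g$ *slots* in each cell, $r$-separated and contained in the concentric cube of side $1-3\lambda$. Agents are *parked* if they rest in slots with at most $m+g$ of them in each cell.

The *inner cube* of a cell is the closed concentric cube of side $1-\lambda$. Apply Lemma 2 to the convex hull of the inner cubes of a domino. It realizes any permutation of the slots of that domino in one time unit, while the agents stay at least $\lambda/4$ from all other cells. We call this motion an *exchange*. Exchanges in disjoint dominoes can run together, so each round of Lemma 1(ii) takes one time unit.

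To enter the slots, let $o(x)$ be the center of the cell containing $x$, and define the *squeeze*

$$S_\psi(x)=x+\psi\lambda\,(o(x)-x),\qquad 0\le\psi\le1.$$

Since $(o(x)-o(x'))^\top(x-x')\ge0$,

$$\|S_\psi(x)-S_\psi(x')\|\ge(1-\lambda)\|x-x'\|. \tag{3}$$

During $[0,1]$, the filter makes the straight move from $y^i(0)$ to $S_1(y^i(0))$. This is safe by (3) and ends in the inner cubes. During $[1,2]$, it parks the agents of each cell by Lemma 2. No agent leaves its initial cell.

### C. Local Repair

**Lemma 3.** Let $\Delta,J,W$ be positive integers with

$$(1+\delta/3)^J>(2J\Delta+1)^n. \tag{4}$$

There is an integer $H=H(n,\delta,W)\ge2$ such that the following holds for every positive integer $s$.

Tile space by cubic *blocks* of $s^n$ cells. Let $\Omega$ be a cube of $W^n$ blocks whose agents are parked. Give each agent $j$ in $\Omega$ a target block and a point $z^j$ in its closure. Suppose that

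- no block is the target of more than $ms^n$ agents, and
- the indices of an agent's initial and target blocks differ by at most $\Delta$ in each coordinate.

Then at most $Hs$ rounds of exchanges in $\Omega$ lead to a parked configuration, with these properties.

(i) Every agent ends in its initial block or its target block. It ends in its target block if it starts at least $(J+1)\Delta s$ from $\partial\Omega$.

(ii) Agent $j$ stays within $3\sqrt n\,s$ of the segment from its initial position to $z^j$.

(iii) Nothing moves if all agents are already in their target blocks.

*Proof.* We first choose the final blocks and then describe the motion.

*Step 1: reassignment.* Initially assign each agent to its own block. Call a block full if $(m+g)s^n$ agents are assigned to it. Take an agent $i$ that starts at least $(J+1)\Delta s$ from $\partial\Omega$ and is not yet assigned to its target. Remove it temporarily.

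Let $\mathcal C_0$ consist of its target block. Obtain $\mathcal C_{h+1}$ from $\mathcal C_h$ by adding the targets of all agents currently assigned to blocks of $\mathcal C_h$. The blocks of $\mathcal C_{J-1}$ lie in $\Omega$, and $|\mathcal C_J|\le(2J\Delta+1)^n$. If every block of $\mathcal C_h$ is full, counting agents by their targets gives

$$(m+g)\,|\mathcal C_h|\le m\,|\mathcal C_{h+1}|.$$

By (4), some block of $\mathcal C_{J-1}$ is not full.

Take a shortest chain from the target of $i$ to such a block, in which each block has an assigned agent whose target is the next block. Reassign these agents, and $i$, to their targets. No block exceeds $(m+g)s^n$ agents, and no agent is removed from its target. Repeating this procedure gives an assignment satisfying (i).

*Step 2: motion.* The reassigned agents define an integer flow between the $W^n$ blocks. By flow decomposition [15], it is a sum of at most $W^{2n}$ simple paths and cycles with integer weights. Each path leads from a block with a net loss to a block with a net gain. Each weight is at most $ms^n$, so we can split each term into at most $\lceil3/\delta\rceil$ pieces of weight at most $gs^n$.

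Execute the pieces one at a time, taking the edges of each piece in order. Between pieces, the population of every block lies between its initial and final values. During a piece, every block therefore holds at most $(m+g)s^n$ agents apart from the one traveling group. That group has at most $gs^n$ members, so it fits into any block.

To execute an edge, carry the group through at most $nW$ face-adjacent blocks whose closures meet the segment joining the two block centers. Each hop is a permutation of the slots of two blocks that returns all other agents to their own blocks. By Lemma 1(ii), it takes at most $4ns+2\le5ns$ rounds. A final permutation within each block restores the limit of $m+g$ agents per cell. The number of hops is bounded in terms of $n,\delta,W$, which defines $H$.

Agent $j$ always lies in a union of two adjacent blocks, one of whose closures meets the segment joining the centers of its initial and target blocks. This union has diameter at most $2\sqrt n\,s$, and that segment is within $\sqrt n\,s/2$ of the one in (ii). This proves (ii). If nobody is reassigned, we do nothing, which gives (iii). ∎

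### D. Multiscale Filter and Its Guarantee

Choose constants in the following order:

$$B=2^{n+2},\qquad K=5\sqrt n\,B,\qquad \gamma=\eta/K,\qquad \Delta=\lceil10B/\gamma\rceil.$$

Next choose $J$ satisfying (4), set $W=4(J+2)\Delta$, and take $H$ from Lemma 3. Finally, set $\kappa=1/(100\sqrt n\,W)$ and require $vHB^2\le10^{-3}$.

*Local scale.* Consider assignments of a set $A$ of agents to cells, with at most $m$ agents per cell. Let $\hat\varepsilon_A(t)$ be the least possible maximal distance from $y^j(t)$ to the cell assigned to $j$. This bottleneck assignment value is $v$-Lipschitz in $t$ and satisfies $\hat\varepsilon_A\le\varepsilon_A$. Ties are broken by a fixed rule that selects the cells containing the points $y^j(t)$ whenever this is feasible.

For a design parameter $\bar\varepsilon\in[0,\infty]$, define

$$F(x,t)=\max_A\Big\{\min(\hat\varepsilon_A(t),\bar\varepsilon)-\kappa\max_{j\in A}\|y^j(t)-x\|\Big\},\qquad \sigma=1+\gamma F.$$

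Then $0\le F(y^i(t),t)\le\varepsilon^i(t)$. The function $F$ is $\kappa$-Lipschitz in $x$ and $2v$-Lipschitz in $t$.

Put $T_k=HB^{k+2}$. If $\|x-x'\|\le4\sqrt n\,WB^k$ and $|t-t'|\le10T_k$, our choices give

$$|F(x,t)-F(x',t')|,\quad |\sigma(x,t)-\sigma(x',t')|,\quad \|y^j(t)-y^j(t')\|\ \le\ B^k/8. \tag{5}$$

*Schedule.* The blocks of level $k\ge0$ have side $B^k$, and the levels are nested. At level $k$, consider the $2^n$ tilings by *boxes* of side $WB^k$ with offsets in $\{0,WB^k/2\}^n$. Every point is within $WB^k/4$, in each coordinate, of the center of one of these boxes.

Level $k$ has periods of length $T_k$, starting at the times $t_0\in T_k\mathbb Z_{\ge0}$. In each period, tiling number $\omega\in\{1,\dots,2^n\}$ receives the *window*

$$\big[\,t_0+\omega HB^k,\ t_0+(\omega+1)HB^k\big).$$

A box of this tiling with center $x_0$ is *active* during its window if

$$\tfrac12B^k\le\sigma(x_0,t_0)\le2B^{k+1}. \tag{6}$$

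Let $A$ be the set of agents in an active box when its window opens. Take the assignment attaining $\hat\varepsilon_A(t_0)$. The target of agent $j$ is the level-$k$ block containing its assigned cell, and $z^j$ is the point of the closed cell nearest to $y^j(t_0)$. The agents then perform the motion of Lemma 3, which we call a *repair*. Agents that are not in a repair remain at rest.

**Theorem 1.** For $n\ge2$ and $\delta,\eta\in(0,1]$, there are $C,\kappa>0$ such that the following holds for all $r,a>0$, $v\ge0$, and $\bar\varepsilon\in[0,\infty]$. There is a causal filter with communication radius $C(L+\bar\varepsilon)$ that has these properties for every $N$ and every learned motion satisfying Assumption 1.

(a) Its output is admissible and has speed at most $C\sqrt{aL}$.

(b) If $\varepsilon\le\bar\varepsilon$ on $[0,t]$, then every agent satisfies

$$\|q^i(t)-y^i(t)\|\le(1+\eta)\,\varepsilon^i(t)+CL.$$

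In particular, for $\bar\varepsilon=\infty$ the bound holds at all times.

*Proof.* We analyze the rule above while $\varepsilon\le\bar\varepsilon$, and treat its distributed implementation last.

*Step 1: repairs do not interfere.* By (5) and (6), an active box of level $k$ satisfies

$$\tfrac14B^k\le\sigma(x,t)\le3B^{k+1}\quad\text{if }\ \|x-x_0\|\le4\sqrt n\,WB^k,\ \ |t-t_0|\le10T_k. \tag{7}$$

Since $B\ge16$, simultaneously active boxes whose levels differ by at least two cannot overlap.

Consecutive levels never run together. Indeed, a window of level $k$ lies in an interval $[jHB^{k+1},(j+1)HB^{k+1})$ with $j$ divisible by $B$. A window of level $k+1$ is such an interval with $j\bmod B\in\{1,\dots,2^n\}$.

Within one level, distinct boxes are disjoint or have disjoint windows. Simultaneous repairs therefore always use disjoint boxes.

*Step 2: the invariant makes each repair feasible.* We will prove

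$$\|q^i(t)-y^i(t)\|\le F(y^i(t),t)+K\sigma(y^i(t),t)=(1+\eta)F(y^i(t),t)+K. \tag{8}$$

Since $F$ is $\kappa$-Lipschitz in space, (8) implies

$$\|q^i(t)-y^i(t)\|\le3F(q^i(t),t)+2K. \tag{9}$$

Suppose (8) holds at the opening time $t_1$ of an active box of level $k$, and put $s=B^k$. By (6), $F(x_0,t_0)\le2Bs/\gamma$. For each agent $j$ in the box, (5), (9), and $K\le1/\gamma$ give

$$\|q^j(t_1)-y^j(t_0)\|\le6Bs/\gamma+s/2+2K\le7Bs/\gamma.$$

This gives the first inequality below. The second follows from the first, the definition of $F$, and $\hat\varepsilon_A(t_0)\le\bar\varepsilon$:

$$\|y^j(t_0)-x_0\|\le\sqrt n\,Ws,\qquad \|z^j-y^j(t_0)\|\le\hat\varepsilon_A(t_0)\le F(x_0,t_0)+s/8. \tag{10}$$

Thus $\|z^j-q^j(t_1)\|\le9Bs/\gamma+s/8\le(\Delta-1)s$. The assignment sends at most $ms^n$ agents to each block. Lemma 3 applies, and the repair fits into its window.

*Step 3: the repairs maintain the invariant.* Fix an agent $i$ and a time $t$. Assume (8) at all opening times before $t$. Opening times are integers, so proving (8) at $t$ completes an induction.

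Write $x=y^i(t)$, $F_*=F(x,t)$, and $\sigma_*=\sigma(x,t)$. Choose $k$ such that

$$s=B^k\le\sigma_*<B^{k+1}=\bar s,$$

and let $I=[t-2T_k,t]\cap[0,\infty)$.

Consider a repair that opened before $t$, contains agent $i$, and is running at some $t'\in I$. Let $s'$ be its block side. By (10), (7), and (5),

$$s'/4\le\sigma(y^i(t'),t')\le\sigma_*+s/8\le2\bar s.$$

Since $s'$ is a power of $B\ge16$, we have $s'\le\bar s$. Applying (5) at both levels gives $F(x_0,t_0)\le F_*+\bar s/4$ and $\|y^i(t_0)-x\|\le\bar s/4$. By (10), the point $z^i$ of this repair satisfies

$$\|z^i-x\|\le F_*+\bar s. \tag{11}$$

Let $\mathcal D$ be the union of the level-$(k+1)$ blocks whose closures meet the closed ball of radius $F_*+\bar s$ about $x$. The blocks are nested. By (11) and Lemma 3(i), if agent $i$ begins such a repair in $\mathcal D$, it also ends in $\mathcal D$. By Lemma 3(ii) and convexity of balls, its distance from $x$ during the repair is at most

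$$F_*+(1+4\sqrt n)\,\bar s\le F_*+K\sigma_*.$$

It remains to find a time in $I$, between repairs, at which the agent is in $\mathcal D$.

If $t\le2T_k$, then $\|y^i(0)-x\|\le s/8$. The initial cell of the agent lies in $\mathcal D$, and the agent stays in that cell until its first repair.

If $t>2T_k$, then $I$ contains a whole period of level $k$. In that period, choose a box whose center is within $Ws/4$ of $x$ in each coordinate. By (5), this box is active. At its opening time $t_1$, (8) and (5) give

$$\|q^i(t_1)-x\|\le2(F_*+s/8)+K+s/8\le\Delta s,$$

where we used $F_*\le Bs/\gamma$. The agent is therefore in the box, at least $Ws/4-\Delta s=(J+1)\Delta s$ from its boundary. By Lemma 3(i), it ends in its target block, which lies in $\mathcal D$.

This proves (8). Since $F(y^i(t),t)\le\varepsilon^i(t)$ and the unit of length is $\Lambda L$, statement (b) follows.

*Step 4: locality and unconditional safety.* Let $\bar\varepsilon<\infty$. Since $F\le\bar\varepsilon$, only levels with $B^k\le2(1+\bar\varepsilon)$ can be active. Moreover, $F(x_0,t_0)$ depends only on learned positions within $\bar\varepsilon/\kappa$ of $x_0$.

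When a window opens, evaluate the test (6) using only the agents whose target positions are within $C(1+\bar\varepsilon)$ of $x_0$. While (8) holds, these include all relevant agents, so the rule is unchanged. Add two safeguards. A box stays idle if the hypotheses of Lemma 3 fail. It also stays idle if it overlaps a box of higher level that passed its test and whose window is running. Steps 1–3 show that neither safeguard is used while $\varepsilon\le\bar\varepsilon$.

A window never opens in the interior of a window of lower level. With the safeguards, simultaneous repairs therefore use disjoint boxes for every learned motion. After initialization, the output consists of safe rest-to-rest exchanges of unit duration. This proves (a).

An agent advances at most one cell per round. Every box that can affect it during a window is thus within $C(1+\bar\varepsilon)$ of it when that window opens. With a communication radius of this order, all agents concerned can evaluate the same tests and compute the same repairs. ∎

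**Remark 1.** For $\bar\varepsilon=\infty$, the right side of (b) depends only on the current learned configuration. However severe an earlier crowd was, it leaves no residual term once the learned trajectories disperse. This filter needs no estimate of the learning error.

## IV. Exact Recovery of the Learned Motion

The filter of Sec. III uses slots even where the learned motion needs no correction. We now remove this unnecessary intervention locally, while repairs continue elsewhere.

**Theorem 2.** In the setting of Theorem 1, suppose that $\varepsilon(t)\le\bar\varepsilon$ for all $t$. This is no restriction if $\bar\varepsilon=\infty$. For a larger $C=C(n,\delta,\eta)$, there is a filter with preview $C\tau$ and communication radius $C(L+\bar\varepsilon)$ that satisfies (a), (b), and the following.

(c) Let $t\ge C\tau$ and $\varepsilon^i(t)\le L$. Suppose that the learned trajectories of the agents $j$ with $\|y^j(t)-y^i(t)\|\le CL$ are $(1+\delta)r$-separated and have acceleration at most $a/2$ throughout $[t-C\tau,t+C\tau]$. Then $q^i(t)=y^i(t)$.

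*Proof.* Keep the units and constants of Sec. III. Write $T=T_0$, $t_l=lT$, and $R=4\sqrt n\,W$. A level-zero box has diameter $R/4$, and $\sqrt n\le\Delta\le R/48$. By enlarging $\Lambda$, assume $vT\le\lambda/2$ and $L\le1/4$.

*Step 1: regions that need no correction.* Set $Z_0=Z_1=\mathbb R^n$. For $l\ge2$, let $Z_l$ consist of

- all points $x$ with $F(x,t_l)\ge1$, and
- all points $y^j(t_l)$ such that, on $[t_{l-2},t_{l+2}]$, the trajectory $y^j$ fails to have acceleration at most $a/2$ or comes closer than $(1+\delta)r$ to another learned position.

Let $D_l$ be the distance to $Z_l$. As long as (8) holds, the following facts are valid during $[t_{l-2},t_{l+2}]$.

**(F1)** Every repair of level at least one takes place inside $Z_l$. Indeed, (7) gives $\sigma(\cdot,t_l)\ge4$ on its box.

**(F2)** If $q^j(t)$ or $y^j(t_l)$ lies outside $Z_l$, then $\|q^j(t)-y^j(t_l)\|\le\Delta$. This follows from (5) together with (9) or (8), respectively.

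**(F3)** Suppose $D_l(y^j(t_l))\ge R$. Every level-zero repair of period $l$ that contains agent $j$ gives it the cell of $y^j(t_l)$ as its target. After the windows of that period, the agent is in this cell.

To verify (F3), use (F2) twice. Any level-zero box containing $j$ lies outside $Z_l$, and so do the learned positions at $t_l$ of all its agents. The box is therefore active, and those positions are $(1+\delta)r$-separated. The tie-breaking rule selects their own cells. In one of the tilings, agent $j$ is at least $(J+1)\Delta$ from the boundary of its box, so Lemma 3(i) applies.

*Step 2: flights between stops.* Fix a smooth $T$-periodic function $\theta$ such that

$$|\theta|\le T,\qquad 0\le1+\dot\theta\le5/4,\qquad \theta(t)=t_l-t\ \text{ for }|t-t_l|\le T/16,$$

and $\theta=0$ near the times $t_l+T/2$. Such a function exists because the required average slope between these intervals is about $1/7<1/4$. The clock $t+\theta(t)$ stands at $t_l$ during the *pause* $|t-t_l|\le T/16$. All level-zero windows of period $l$ lie in $[t_l,t_l+T/32]$.

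Call a cell *free* in period $l$ if its center has $D_l\ge2R$. By (F2) and (F3), after the windows each free cell, and each cell touching one, contains exactly the agents whose learned positions at $t_l$ lie in it. The agents of the free cells now make a *flight*, with each stage synchronized across cells:

1. In the second-to-last time unit of the pause, they move from their slots to $S_1(y^j(t_l))$ by Lemma 2.
2. In its last time unit, they undo the squeeze.
3. Until the next pause, they follow $y^j(t+\theta(t))$.
4. In the first time unit of that pause, they are squeezed to $S_1(y^j(t_{l+1}))$.
5. In its second time unit, each cell that received such an agent parks all its agents by Lemma 2.

Flying agents are separated from each other by the definition of $Z_l$ and by (3). In stages 2–4, each stays within $vT+\lambda/2\le\lambda$ of its free cell in every coordinate. By (F1), the other agents in touching cells rest in slots, at depth at least $3\lambda/2$ in their own cells. They are therefore at least $\lambda/2\ge r$ from the flying agents. The acceleration in stage 3 is checked in Step 4.

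All agents parked in a given cell in stage 5 have learned positions at $t_l$ within $vT$ of that cell. Their number is at most

$$\Pi\Big(\frac{1+2vT}{(1+\delta)r}\Big)\le m+g$$

when $v$ and $r$ are small. Stage 5 is thus feasible.

The induction proving (8) remains valid with flights included. A flying agent is within $\sqrt n+1\le K$ of its learned position. A flight that ends during the interval $I$ of that proof ends in the cell of $y^i(t_{l+1})$, which lies in $\mathcal D$ by (5). Any other agent moved in stage 5 stays in its cell. The construction of a flight uses (8) only at earlier times, so the argument is not circular.

*Step 3: removing parking and squeezing.* We now modify this output on each cycle $|t-t_l|\le T/2$, leaving all cell assignments unchanged. Put $d_l=\min(D_{l-1},D_l)$. An agent with $d_l(y^j(t_l))\ge3R$ flies in both periods $l-1$ and $l$.

Consider a cell whose center has $d_l\ge4R$. By (F2), every agent in a level-zero box containing this cell has $d_l(y^j(t_l))\ge3R$. It has landed in the cell of $y^j(t_l)$, which is its target by (F3). These repairs do nothing, by Lemma 3(iii). In this cell we may therefore omit parking and unparking, and let the agents wait at $S_1(y^j(t_l))$.

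By mollifying piecewise linear functions of $d_l$, choose smooth $\chi_1,\chi_2:\mathbb R^n\to[0,1]$ such that

- $\chi_1=1$ where $d_l\le5R$, and $\chi_1=0$ where $d_l\ge6R$;
- $\chi_2=1$ where $d_l\le7R$, and $\chi_2=0$ where $d_l\ge8R$;
- both have gradients at most $3/R\le1/\sqrt n$ and Hessians at most $C$.

Multiply the squeeze parameter of agent $j$ by $\chi_1(y^j(t_l))$. The affected agents stay in their cells, and parking has been omitted in all touching cells. For two agents in these cells, with learned positions $x,x'$ and squeeze parameters $\psi,\psi'$, (3) gives

$$\|S_\psi(x)-S_{\psi'}(x')\|\ge(1-\lambda)\|x-x'\|-\frac{\lambda\sqrt n}2|\psi-\psi'|\ge(1-2\lambda)\|x-x'\|\ge r.$$

Agents with $d_l(y^j(t_l))\ge6R$ now follow $y^j(t+\theta(t))$ throughout the cycle.

*Step 4: removing the pauses.* For these agents, set $q^j(t)=y^j(\phi^j(t))$, where

$$\phi^j=t+\chi_2(y^j(\phi^j))\,\theta(t). \tag{12}$$

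The right side is a contraction in $\phi^j$, with constant at most $vT$. There is a unique solution, and it lies in $[t_{l-2},t_{l+2}]$. It equals $t$ near both ends of the cycle, so consecutive cycles join.

Only agents with $d_l(y^j(t_l))>7R-1$ are affected. By (F2), all agents near them also obey (12). For two such agents, (12) gives $|\phi^i-\phi^j|\le T\|q^i-q^j\|$. Hence

$$(1+\delta)r\le\|y^i(\phi^i)-y^j(\phi^i)\|\le(1+vT)\|q^i-q^j\|.$$

Since $vT\le\delta$, separation is preserved.

For the acceleration, write $f=\chi_2\circ y^j$ and $\phi=\phi^j$. Then $|f'|\le v$, and $f'$ has a Lipschitz constant bounded independently of $\Lambda$. Differentiating (12) gives

$$\dot\phi=\frac{1+f(\phi)\dot\theta}{1-f'(\phi)\theta}.$$

Thus $0\le\dot\phi\le5/(4(1-vT))$, and $\dot\phi$ has a Lipschitz constant $C_1$ independent of $\Lambda$. The acceleration of $y^j\circ\phi$ is at most

$$\frac a2\cdot\frac{25}{16(1-vT)^2}+C_1v\le a$$

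for small $v$. Taking $f\equiv1$ covers stage 3 of an ordinary flight. These motions have speed at most $2v$, and all modified agents remain within $\sqrt n+1$ of their learned positions. Statements (a) and (b) follow.

*Step 5: exact agreement and locality.* If $d_l(y^i(t_l))\ge9R$, then $\phi^i(t)=t$, so $q^i=y^i$ throughout the cycle.

Under the hypotheses of (c), choose $l$ with $|t-t_l|\le T/2$. Since $F(y^i(t),t)\le1/4$ and $10R\kappa=2/5$, we have $F<1$ within $10R$ of $y^i(t)$ at times $t_{l-1}$ and $t_l$. Choose $C$ so that $CL\ge10R$ and $C\tau\ge4T$. The remaining hypotheses then exclude all points of $Z_{l-1}\cup Z_l$ within $9R$ of $y^i(t_l)$. This proves (c).

The additions use $Z_{l-1}$ and $Z_l$ only within a bounded distance of each agent, and they require a preview of at most $3T$. The communication radius remains of order $1+\bar\varepsilon$. ∎

**Remark 2.** If the learned trajectories stop at time $t_f$ at $(1+\delta)r$-separated goals, Theorem 2 gives $q(t)=y(t_f)$ for all $t\ge t_f+C\tau$. Thus the filter introduces no deadlock. If no preview is available, it can be applied to the learned motion delayed by $C\tau$.

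## V. Robustness to External Disturbance

Following the hierarchy of [1], we leave disturbance rejection to a tracking layer. Suppose that $\|(M^i)^{-1}d^i\|\le\bar d$ and $\|(M^i)^{-1}\Gamma^i\|_F\le\bar\Gamma$, where $\bar d>0$ and $\|\cdot\|_F$ is the Frobenius norm. Set

$$\mu=\sqrt{\bar d/\varrho},\qquad e^i=p^i-q^i,\qquad \xi^i=\dot e^i+\mu e^i.$$

We use the standard computed-torque law [16]

$$u^i=h^i+M^i\big(\ddot q^i-\mu\dot e^i-4\mu\xi^i\big). \tag{13}$$

**Theorem 3.** Let $q$ be the output of Theorem 1 or 2, and control (1) by (13). If $\bar\Gamma=0$, then at all times and for all $i\ne j$,

$$\|p^i-q^i\|\le\varrho,\qquad \|p^i-p^j\|\ge r_s,\qquad \|(M^i)^{-1}(u^i-h^i)\|\le a+6\bar d.$$

If $\bar\Gamma>0$ and $E=\bar d^{3/2}\varrho^{1/2}/\bar\Gamma^2\ge2$, the same inequalities hold throughout $[0,t]$ with probability at least $1-N(1+2\mu t)\exp(-E/2)$.

*Proof.* Dropping the agent index, we have $e(0)=\xi(0)=0$ and

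$$d\xi=(-4\mu\xi+M^{-1}d)\,dt+M^{-1}\Gamma\,d\mathscr W.$$

As long as $\|\xi\|\le\mu\varrho$, the equation $\dot e=-\mu e+\xi$ gives $\|e\|\le\varrho$ and $\|\dot e\|\le2\mu\varrho$. These bounds for all agents imply the three inequalities. If $\bar\Gamma=0$, then $\|\xi\|\le\bar d/(4\mu)=\mu\varrho/4$ at all times.

Otherwise, let $V=\exp(\mu\|\xi\|^2/\bar\Gamma^2)$, which equals $\exp(E)$ when $\|\xi\|=\mu\varrho$. By Itô's formula, its drift is at most

$$\frac{\mu V}{\bar\Gamma^2}\big(-6\mu\|\xi\|^2+2\bar d\|\xi\|+\bar\Gamma^2\big).$$

Since $E\ge2$, this is nonpositive for $\|\xi\|\ge\mu\varrho/2$. Elsewhere it is at most $\mu(E+1)\exp(E/4)\le2\mu\exp(E/2)$. Stopping when $\|\xi\|$ reaches $\mu\varrho$ bounds the exit probability of one agent by $(1+2\mu t)\exp(-E/2)$. A union bound completes the proof. ∎

## VI. Illustrative Examples and Lower Bounds

### A. Uncoordinated Policies

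Theorem 1 applies even if the learned policy makes no attempt to avoid collisions. In a large team, $\varepsilon(t)$ is then governed by the worst crowd anywhere, so the local quantity (2) becomes essential.

**Corollary 1.** Let $\zeta\in(0,1)$. Suppose that at time $t$ the learned positions are independent and the sum of their probability densities is at most $(1-\zeta)\rho_n/((1+\delta)r)^n$. Then the filter with $\bar\varepsilon=\infty$ satisfies

$$\mathbb P\big[\|q^i(t)-y^i(t)\|>CL+zr\big]\le C\exp(-cz^n),\qquad z\ge0,$$

where $C$ and $c$ depend only on $n,\delta,\eta,\zeta$.

*Proof.* By Theorem 1, it suffices to bound $\mathbb P[\varepsilon^i(t)>zr]$ for large $z$. Put $r'=(1+\delta)r$. On this event, take a set $A$ attaining (2), and choose an integer $h$ such that $s=2^hr$ satisfies $\sqrt n\,s<\varepsilon_A\le2\sqrt n\,s$. Then $s>zr/(2\sqrt n)$, and the learned positions of $A$ lie within $2\sqrt n\,s/\kappa$ of $y^i(t)$.

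Tile space by cubes of side $s$. If each cube held at most $\Pi(s/r'-1)$ members of $A$, we could arrange them with separation $r'$ in concentric cubes of side $s-r'$. This would give $\varepsilon_A\le\sqrt n\,s$. Hence one of at most $C$ cubes, determined by $y^i(t)$ and $s$, holds more than $\Pi(s/r'-1)$ learned positions.

Conditionally on $y^i(t)$, the number of other positions in such a cube is a sum of independent indicators with mean at most $(1-\zeta)\rho_n(s/r')^n$. For large $s/r$, Chernoff's inequality bounds the probability of overflow by $\exp(-c(s/r)^n)$. Summing over $h$ proves the claim. ∎

Since $\delta$ and $\zeta$ can be small, this covers every density below $\rho_nr^{-n}$. The threshold is sharp. Suppose all learned positions lie in a cube of volume $N/\rho$ with $\rho>\rho_nr^{-n}$. For large $N$, a slightly dilated cube holds at most a fixed fraction, less than one, of any $r$-separated configuration. Every safe output then has mean deviation at least of order $rN^{1/n}$.

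### B. Limits on Any Filter

The following bounds hold even for centralized filters that know the entire future. Part (iii) adapts the area argument of [8] to bounded acceleration.

**Theorem 4.**

(i) In a bound of the form $\alpha\varepsilon(t)+CL$ that is valid for all $N$ and all learned motions, one must have $\alpha\ge1/(1+\delta)$.

(ii) There is a learned motion of one agent, with $\varepsilon\equiv0$, from which every admissible output deviates by at least $v^2/(4a)$.

(iii) Let $n=2$ and $r=v=a=1$, and allow $0\le\delta\le1/100$. For each $N=4k^2$ there is a learned motion with $\varepsilon\le1$ from which every admissible output deviates by at least $c\min(\delta^{-1},N^{1/4})$. Here $c>0$ is an absolute constant.

*Proof.* For (i), let all learned trajectories gather at one point. By scaling, every $r$-separated configuration then has maximal deviation at least $\varepsilon/(1+\delta)$, and $\varepsilon\to\infty$ as $N\to\infty$.

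For (ii), let the learned trajectory move at speed $v$ along a line and reverse at time $h=v/a$. Its second difference at the times $0,h,2h$ has norm $2vh$. That of an admissible output has norm at most $ah^2$. Four times the maximal deviation is therefore at least $2vh-ah^2=v^2/a$.

For (iii), start from a $2k\times2k$ rhombus of the triangular lattice with spacing $1+\delta$. Let alternate rows slide along themselves in opposite directions at unit speed. Rounding each row's displacement to a multiple of $1+\delta$ shows that $\varepsilon\le1$.

Suppose an admissible output has deviation at most $D$. Since it starts at rest, $D\ge1/2$. Match the agents into $N/2$ initially neighboring pairs from oppositely moving rows. By time $t_1=D+2\le5D$, every pair is more than $1.1$ apart.

Until its distance first reaches $1.1$, a pair has relative speed at most $4$. Up to time $1$, this follows from the acceleration bound. Later, it follows by comparing the relative velocity with its average over the preceding time unit. Each pair thus spends at least $1/80$ time units at a distance in $[1.05,1.1]$. At some time in $[0,t_1]$, at least $N/(80t_1)$ agents have a neighbor at such a distance.

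We now use the classical area proof of the planar packing bound; see [17]. Intersect each Voronoi cell with the disk of radius $1/\sqrt3$ about its agent. A neighbor at distance $d<2/\sqrt3$ removes a cap of half-angle $\vartheta=\arccos(\sqrt3\,d/2)\le\pi/6$. The caps have disjoint interiors, because no point is closer than $1/\sqrt3$ to three agents. The remaining area is

$$\frac13\Big(\pi-\sum\vartheta+\sum\sin\vartheta\cos\vartheta\Big),\qquad \sum\vartheta\le\pi.$$

By concavity, $\sin\vartheta\cos\vartheta\ge3\sqrt3\,\vartheta/(2\pi)$ on $[0,\pi/6]$, with strict inequality in the interior. Each area is therefore at least $\sqrt3/2$. It is at least $\sqrt3/2+c_0$, for an absolute $c_0>0$, if there is a neighbor at a distance in $[1.05,1.1]$.

These disjoint regions lie within $t_1+D+1$ of the initial rhombus. Hence

$$\frac{\sqrt3}2N+\frac{c_0N}{80t_1}\le\frac{\sqrt3}2(1+\delta)^2N+C\big(D\sqrt N+D^2\big),$$

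with $C$ absolute. This gives $1\le C(\delta D+D^2/\sqrt N+D^3/N)$, which proves (iii). ∎

Part (iii) shows that in the plane the constant of Theorem 1 must grow at least like $1/\delta$. At zero margin, a learned motion can stay within a bounded distance of the safe set while no admissible output follows it with an error independent of $N$.

## VII. Conclusion

For fully actuated agents in free space, we showed that online safety filtering can match instantaneous projection onto the safe set, up to an arbitrary positive margin, a factor $1+\eta$, and an additive term independent of the team size. When the learning error is bounded, a bounded communication radius suffices. With preview, the filter also returns exactly to the learned motion under the local conditions of Theorem 2. This justifies, in this setting, the expectation behind hierarchical safe learning that corrections can remain comparable to the errors that cause them.

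Obstacles require a different benchmark, since a learned trajectory can cross a long thin wall while staying close to free space. We leave open whether practical constants can be achieved, and whether the same guarantees hold without communication.
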